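\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\pair}[2]{\langle\langle #1,#2\rangle\rangle}

\allowdisplaybreaks

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\LARGE\textsf{A proof by reflection of the Beckner-type Poincar\'e inequality
for convolution measures on abstract Wiener spaces}
\end{center}

\vspace*{.3in}

\begin{abstract}
We give a short proof of the Beckner-type Poincar\'e inequality of Da Pelo,
Lanconelli and Stan for convolutions $\mu\star\nu$ of the Gaussian measure $\mu$
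of an abstract Wiener space. The constant and the assumptions are theirs:
$\alpha\in\,]0,1]$, the density of $\mu\star\nu$ lies in
$\cG_{\sqrt{2/(1+\alpha)}}$ and the function lies in $\bD^{1,3+\alpha}$. We show
that, after a suitable Ornstein-Uhlenbeck smoothing, the inequality holds
point-wise almost everywhere, and amounts to the Gaussian Poincar\'e inequality
for an odd function. It then suffices to integrate against a non negative weight.
Beckner's inequality, the Schur product theorem and the sharp H\"older inequality
for generalized Wick products are not needed.
\end{abstract}

\section{Introduction}

Let $\mu$ be the Gaussian measure of an abstract Wiener space $(H,W,\mu)$. A
theorem of Beckner \cite{Beckner} from 1989 states that for $0\leq\alpha\leq 1$
and $f$ in the Sobolev space $\bD^{1,2}$,
\begin{equation}\label{beckner}
\int_W f^2d\mu-\int_W|\Gamma(\sqrt{\alpha})f|^2d\mu
\leq(1-\alpha)\int_W\Vert Df\Vert_H^2d\mu .
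\end{equation}
Here $D$ is the gradient and $\Gamma(e^{-\tau})$, $\tau\geq0$, is the
Ornstein-Uhlenbeck semigroup. The endpoint $\alpha=0$ is the Poincar\'e
inequality (\cite{Chernoff}, \cite{Nash}). At the other endpoint, (\ref{beckner})
and hyper-contractivity \cite{Nelson} lead to the logarithmic Sobolev inequality
\cite{Gross}.

\medskip\noindent
Da Pelo, Lanconelli and Stan \cite{DLS} carried (\ref{beckner}) over to measures
$\rho=\mu\star\nu$, with $\nu$ a probability measure on $W$. Their statement uses
the products
\begin{equation}\label{product}
f\circ_\alpha g:=\Gamma(1/\sqrt{\alpha})
\big(\Gamma(\sqrt{\alpha})f\cdot\Gamma(\sqrt{\alpha})g\big),
\qquad\alpha\in\,]0,1],
\end{equation}
from \cite{DLS Ito}, which join the ordinary product ($\alpha=1$) to the Wick
product ($\alpha\to0^+$). It says that if $\rho$ has a density
$\xi\in\cG_{\sqrt{2/(1+\alpha)}}$ with respect to $\mu$ and
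$f\in\bD^{1,3+\alpha}$, then
\begin{equation}\label{main intro}
\int_Wf^2d\rho-\int_W(f\circ_\alpha f)\,d\rho
\leq(1-\alpha)\int_W\Vert Df\Vert_H^2d\rho .
\end{equation}
(The spaces and the meaning of the second integral are recalled in Section 2.)
The analogue for the Wick product is due to Lanconelli \cite{L}.

The only proof of (\ref{main intro}) known to us is the one in \cite{DLS}, which
follows the method of \cite{L}. For a linear combination of exponentials, the
difference of the two sides is written as the quadratic form of a Hadamard
product of two matrices. One factor is positive semi-definite by (\ref{beckner}),
the other by a positivity property of Wick squares, and the Schur product theorem
applies. The passage to a general $f$ relies on hyper-contractivity and on a
sharp H\"older inequality for $\circ_\alpha$, which is quoted from a separate
work; see \cite{DLS sharp}, where such inequalities are derived from a theorem of
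Lieb.

\medskip\noindent
The purpose of this note is to give a direct proof. Throughout we fix
$\alpha\in\,]0,1]$ and put
\begin{equation}\label{ab}
a:=\sqrt{\frac{1+\alpha}{2}},\qquad b:=\sqrt{\frac{1-\alpha}{2}},
\end{equation}
so that $a^2+b^2=1$ and $a^2-b^2=\alpha$. Freeze $w\in W$ and let
$F(v):=f(aw+bv)$. When $\Gamma(a)$ is applied to the three integrands $f^2$,
$f\circ_\alpha f$ and $(1-\alpha)\Vert Df\Vert_H^2$, the values obtained at $w$
are
\[
\int_WF(v)^2d\mu(v),\qquad\int_WF(v)F(-v)d\mu(v),\qquad
2\int_W\Vert DF(v)\Vert_H^2d\mu(v).
\]
The first minus the second is twice the squared norm of the odd part of $F$, and
so it does not exceed the third. Integrating in $w$ against the non negative
function $\Gamma(1/a)\xi$ removes the smoothing and gives (\ref{main intro}). No
limit has to be taken under the measure $\rho$. Hyper-contractivity is used once,
and only to check integrability.

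\medskip\noindent
Several ingredients come from earlier work, although we prove each of them below.
The formula for $\Gamma(a)(f\circ_\alpha f)$ is, on exponentials, a special case
of the integral representation in \cite[Lemma 3.2 and Corollary 4.2]{DLS sharp},
where it serves to estimate norms; for the Wick product it goes back to
\cite[Lemma 3.1]{DLS Wick}. The sign of $\Gamma(1/a)\xi$ is an instance of the
strong positivity of Nualart and Zakai \cite{NZ}, which is used in
\cite[Proposition 3.6]{DLS} to show that the left hand side of (\ref{main intro})
is non negative. The idea of averaging Gaussian Poincar\'e inequalities appears
in the example following \cite[Theorem 4.1]{L}, for the Wick product and a
mixture of two Gaussian measures on $\bR^n$. Finally, our point-wise bound is a
variant of the local Poincar\'e inequality for the Ornstein-Uhlenbeck semigroup
(see \cite[Section 4.7]{BGL}). What we add is the observation that the reflection
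$v\mapsto-v$ in the representation yields (\ref{main intro}) with its exact
constant.

Section 2 fixes the notation and lists the standard facts we use. Section 3
contains the proof, and ends with a finite dimensional version valid for every
$\nu$ and every $f\in\bD^{1,2}$ that is square integrable for $\rho$.

\section{Framework}

The material of this section is classical; see \cite{Bogachev}, \cite{J},
\cite{Nualart} and, for the spaces $\cG_\lambda$, \cite{PT}.

\subsection{The spaces $\bD^{1,p}$ and $\cG_\lambda$}

The space $W$ is a separable Banach space, $H$ is its Cameron-Martin space, and
the dual $W^*$ is regarded as a dense subspace of $H$. Under $\mu$, each
$\langle\cdot,h\rangle$ with $h\in W^*$ is a centered Gaussian variable of
variance $\Vert h\Vert_H^2$. A finite signed Borel measure on $W$ is determined
by its Fourier transform on $W^*$. The convolution $\mu\star\nu$ is the image of
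$\mu\otimes\nu$ under $(w,y)\mapsto w+y$.

We write $\Vert\cdot\Vert_p$ for the norm of $\cL^p:=\cL^p(W,\mu)$, and
$\bD^{1,p}$ for the closure of the smooth cylindrical functions in the norm
$(\int_W(|f|^p+\Vert Df\Vert_H^p)d\mu)^{1/p}$. Every $f\in\cL^2$ has an
orthogonal chaos expansion $f=\sum_{n\geq0}\delta^n(f_n)$ with symmetric kernels
$f_n\in H^{\otimes n}$. The reflection $w\mapsto-w$ multiplies the $n$-th term by
$(-1)^n$, and
\begin{equation}\label{chaos}
\int_Wf^2d\mu=\sum_{n\geq0}n!\Vert f_n\Vert^2,\qquad
\int_W\Vert Df\Vert_H^2d\mu=\sum_{n\geq1}n\,n!\Vert f_n\Vert^2,
\end{equation}
the second identity holding for $f\in\bD^{1,2}$.

For $\lambda>0$, the operator $\Gamma(\lambda)$ multiplies the $n$-th term of a
formal chaos series by $\lambda^n$, and $\cG_\lambda$ is the space of series
$\Phi$ with $\Gamma(\lambda)\Phi\in\cL^2$. The duality between
$\Phi\in\cG_\lambda$ and $\Psi\in\cG_{1/\lambda}$ is
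\begin{equation}\label{pairing}
\pair{\Phi}{\Psi}:=\sum_{n\geq0}n!\langle\Phi_n,\Psi_n\rangle
=\int_W\Gamma(\lambda)\Phi\cdot\Gamma(1/\lambda)\Psi\,d\mu .
\end{equation}
For $0<\lambda\leq1$ we have Mehler's formula
\begin{equation}\label{mehler}
(\Gamma(\lambda)\varphi)(w)
=\int_W\varphi\big(\lambda w+\sqrt{1-\lambda^2}\,v\big)d\mu(v),
\end{equation}
which extends $\Gamma(\lambda)$ to a contraction of $\cL^1$. This operator is
symmetric:
\begin{equation}\label{symmetry}
\int_W\Gamma(\lambda)\varphi\cdot\psi\,d\mu
=\int_W\varphi\cdot\Gamma(\lambda)\psi\,d\mu
\end{equation}
for $\varphi,\psi\in\cL^2$ and hence, by monotone convergence, for all non
negative $\varphi,\psi$. We also need the following case of Nelson's
hyper-contractive estimate \cite{Nelson}:
\begin{equation}\label{nelson}
\Vert\Gamma(\lambda)\varphi\Vert_2\leq\Vert\varphi\Vert_{1+\lambda^2},
\qquad0<\lambda\leq1 .
\end{equation}

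The stochastic exponential
$\cE(h):=\exp\{\langle\cdot,h\rangle-\Vert h\Vert_H^2/2\}$ has kernels
$h^{\otimes n}/n!$ and satisfies
\begin{equation}\label{exponentials}
\Gamma(\lambda)\cE(h)=\cE(\lambda h),\qquad
\cE(h)\cE(k)=e^{\langle h,k\rangle_H}\cE(h+k).
\end{equation}
Let $\cE$ be the linear span of the $\cE(h)$ with $h\in W^*$; its elements are
defined at every point of $W$. It is dense in $\bD^{1,2}$, and so in $\cL^2$.
Indeed, if $f$ is orthogonal to $\cE$ in $\bD^{1,2}$, then
$\sum_n(1+n)t^n\langle f_n,h^{\otimes n}\rangle=0$ for all $t\in\bR$ and
$h\in W^*$, which forces every $f_n$ to vanish.

\subsection{The $\alpha$-products}

Whenever $\Gamma(\sqrt\alpha)f\cdot\Gamma(\sqrt\alpha)g$ belongs to $\cL^2$,
formula (\ref{product}) defines $f\circ_\alpha g$ as a chaos series. Since
$\Gamma(1/\sqrt\alpha)$ is unbounded for $\alpha<1$, this series is in general a
generalized function. As in \cite{DLS}, its integral against a measure
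$d\rho=\xi d\mu$ is understood through the duality (\ref{pairing}):
\begin{equation}\label{meaning}
\int_W(f\circ_\alpha g)\,d\rho:=\pair{f\circ_\alpha g}{\xi},
\qquad f\circ_\alpha g\in\cG_a,\quad\xi\in\cG_{1/a}.
\end{equation}
That $f\circ_\alpha f$ is defined and lies in $\cG_a$ for the functions we
consider will be part of the proof.

\section{Main results}

With $a$ and $b$ as in (\ref{ab}), define for $f,g\in\cL^2$
\[
Q(f,g)(w):=\int_Wf(aw+bv)\,g(aw-bv)\,d\mu(v).
\]
Both maps $(w,v)\mapsto aw\pm bv$ send $\mu\otimes\mu$ to $\mu$. Thus $Q(f,g)$ is
well defined almost everywhere, and the Cauchy-Schwarz inequality gives
\begin{equation}\label{CS}
\Vert Q(f,g)\Vert_1\leq\Vert f\Vert_2\Vert g\Vert_2,\qquad
|Q(f,f)|\leq\Gamma(a)(f^2).
\end{equation}
We first relate $Q$ to the $\alpha$-product (compare
\cite[Corollary 4.2]{DLS sharp}).

\begin{proposition}\label{representation}
For all $f,g\in\cL^2$,
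\[
\Gamma(\sqrt\alpha)f\cdot\Gamma(\sqrt\alpha)g=\Gamma(\sqrt\alpha/a)\,Q(f,g).
\]
\end{proposition}

\begin{proof}
Since $\sqrt\alpha\leq a$, both sides are continuous bilinear maps from
$\cL^2\times\cL^2$ to $\cL^1$. We may therefore take $f=\cE(h)$ and $g=\cE(k)$
with $h,k\in W^*$. Then
\begin{align*}
Q(f,g)&=\exp\Big\{a\langle\cdot,h+k\rangle
+\frac{b^2\Vert h-k\Vert_H^2-\Vert h\Vert_H^2-\Vert k\Vert_H^2}{2}\Big\}\\
&=e^{\alpha\langle h,k\rangle_H}\,\cE(a(h+k)).
\end{align*}
By (\ref{exponentials}), both sides equal
$e^{\alpha\langle h,k\rangle_H}\cE(\sqrt\alpha(h+k))$.
\end{proof}

The next inequality is the heart of the proof. It does not involve $\nu$.

\begin{proposition}\label{pointwise}
For every $f\in\bD^{1,2}$ one has, $\mu$-almost everywhere,
\begin{equation}\label{key}
0\leq\Gamma(a)(f^2)-Q(f,f)\leq(1-\alpha)\,\Gamma(a)\big(\Vert Df\Vert_H^2\big).
\end{equation}
\end{proposition}

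\begin{proof}
Each term is a continuous function of $f\in\bD^{1,2}$ with values in $\cL^1$, so
we may take $f\in\cE$. Fix $w\in W$ and set $F(v):=f(aw+bv)$. Then $F\in\cE$ and
$DF(v)=b\,(Df)(aw+bv)$. If $F_n$ are the kernels of $F$, the middle member of
(\ref{key}) at the point $w$ is
\[
\int_W\big(F(v)^2-F(v)F(-v)\big)d\mu(v)
=2\sum_{n\text{ odd}}n!\Vert F_n\Vert^2 .
\]
This is non negative and, by (\ref{chaos}) and (\ref{mehler}), at most
\[
2\sum_{n\geq1}n\,n!\Vert F_n\Vert^2=2\int_W\Vert DF\Vert_H^2d\mu
=2b^2\,\Gamma(a)\big(\Vert Df\Vert_H^2\big)(w).
\]
It remains to note that $2b^2=1-\alpha$.
\end{proof}

The convolution structure enters only through the following sign condition
(compare \cite{NZ} and \cite[Remark 3.2]{DLS}).

\begin{proposition}\label{positivity}
Let $\nu$ be a Borel probability measure on $W$ such that $\mu\star\nu$ has a
density $\xi\in\cG_{1/a}$ with respect to $\mu$. Then $\eta:=\Gamma(1/a)\xi$ is
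non negative $\mu$-almost everywhere.
\end{proposition}

\begin{proof}
For $h\in W^*$ put $e_h:=e^{i\langle\cdot,h\rangle}$. Mehler's formula gives
$\Gamma(a)e_h=e^{-b^2\Vert h\Vert_H^2/2}e_{ah}$. From (\ref{symmetry}) and
$\Gamma(a)\eta=\xi$ we get
\[
\int_We_{ah}\,\eta\,d\mu
=e^{b^2\Vert h\Vert_H^2/2}\int_We_h\,d(\mu\star\nu)
=e^{-a^2\Vert h\Vert_H^2/2}\int_We_h\,d\nu .
\]
The last expression equals $\int_W\int_We_{ah}(w+y/a)\,d\mu(w)d\nu(y)$. Hence the
finite signed measure $\eta\,d\mu$ has the Fourier transform of a probability
measure, and coincides with it.
\end{proof}

We can now prove \cite[Theorem 3.7]{DLS}, in both of the forms stated there.

\begin{theorem}\label{main theorem}
Let $\alpha\in\,]0,1]$ and let $\nu$ be a Borel probability measure on $W$ such
that $\rho:=\mu\star\nu$ has a density $\xi\in\cG_{\sqrt{2/(1+\alpha)}}$ with
respect to $\mu$. If $f\in\bD^{1,3+\alpha}$, then
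$f\circ_\alpha f\in\cG_{\sqrt{(1+\alpha)/2}}$ and
\begin{equation}\label{main inequality}
0\leq\int_Wf^2d\rho-\int_W(f\circ_\alpha f)\,d\rho
\leq(1-\alpha)\int_W\Vert Df\Vert_H^2d\rho,
\end{equation}
all terms being finite. Equivalently,
\begin{equation}\label{main inequality 2}
0\leq\int_Wf^2d\rho-\pair{|\Gamma(\sqrt\alpha)f|^2}{\Gamma(1/\sqrt\alpha)\xi}
\leq(1-\alpha)\int_W\Vert Df\Vert_H^2d\rho .
\end{equation}
\end{theorem}

\begin{proof}
Since $3+\alpha=2(1+a^2)$, estimate (\ref{nelson}) shows that $\Gamma(a)(f^2)$
and $\Gamma(a)(\Vert Df\Vert_H^2)$ belong to $\cL^2$. By (\ref{CS}), so does
$Q(f,f)$. Proposition \ref{representation} then says that
$|\Gamma(\sqrt\alpha)f|^2\in\cL^2$ and
\[
\Gamma(a)(f\circ_\alpha f)
=\Gamma(a/\sqrt\alpha)\big(|\Gamma(\sqrt\alpha)f|^2\big)=Q(f,f)\in\cL^2 .
\]
Let $\eta:=\Gamma(1/a)\xi\in\cL^2$. Formula (\ref{pairing}), with $\lambda=a$ and
with $\lambda=a/\sqrt\alpha$, gives
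\[
\int_W(f\circ_\alpha f)\,d\rho=\int_WQ(f,f)\,\eta\,d\mu
=\pair{|\Gamma(\sqrt\alpha)f|^2}{\Gamma(1/\sqrt\alpha)\xi}.
\]
By Proposition \ref{positivity} we have $\eta\geq0$, and (\ref{symmetry}) gives
\[
\int_W\Gamma(a)\varphi\cdot\eta\,d\mu=\int_W\varphi\,d\rho
\qquad\text{for }\varphi=f^2\text{ and }\varphi=\Vert Df\Vert_H^2 .
\]
Multiplying (\ref{key}) by $\eta$ and integrating with respect to $\mu$ therefore
yields (\ref{main inequality}) and (\ref{main inequality 2}).
\end{proof}

\begin{remark}
The choice $\nu=\delta_0$ gives $\eta=1$, and the argument becomes a proof of
Beckner's inequality (\ref{beckner}). For $f=\langle\cdot,h\rangle$ with
$h\in W^*$ the upper bound in (\ref{key}) is an equality, so the constant
$1-\alpha$ is optimal for every $\rho$ covered by the theorem.
\end{remark}

\begin{remark}
Suppose that $f\circ_\alpha f$ is an ordinary function, in the sense that
$\Gamma(a)(f\circ_\alpha f)=\Gamma(a)g$ for some $g$ integrable for both $\mu$
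and $\rho$. Applying (\ref{symmetry}) to the positive and negative parts of $g$,
with $\psi=\eta$, shows that (\ref{meaning}) is then the Lebesgue integral
$\int_Wg\,d\rho$.
\end{remark}

\subsection{The finite dimensional case}

Let $W=H=\bR^n$, with $\mu$ the standard Gaussian measure. In this setting
\cite[Corollary 3.10]{DLS} gives the inequality for $f\in\bD^{1,3+\alpha}$ under
the condition $\int\exp\{|y|^2/(1+\alpha)\}d\nu(y)<+\infty$. For an arbitrary
probability measure $\nu$, the functions
\[
\xi_\lambda(w):=\int_{\bR^n}\cE(y/\lambda)(w)\,d\nu(y),\qquad0<\lambda\leq1,
\]
are probability densities with respect to $\mu$. The function $\xi_1$ is the
density of $\mu\star\nu$, and $\xi_\lambda$ plays the role of
$\Gamma(1/\lambda)\xi_1$. Because (\ref{key}) holds point-wise, the second form
of the inequality needs no condition on $\nu$ once its first term is finite.

\begin{corollary}
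Let $\alpha\in\,]0,1]$, let $\nu$ be any Borel probability measure on $\bR^n$ and
let $\rho:=\mu\star\nu$. If $f\in\bD^{1,2}$ and $\int f^2d\rho<+\infty$, then
\[
0\leq\int_{\bR^n}f^2d\rho
-\int_{\bR^n}|\Gamma(\sqrt\alpha)f|^2\,\xi_{\sqrt\alpha}\,d\mu
\leq\int_{\bR^n}(1-\alpha)|Df|^2d\rho,
\]
where the last integral may be infinite.
\end{corollary}

\begin{proof}
By (\ref{exponentials}) and Tonelli's theorem, $\Gamma(a)\xi_a=\xi_1$ and
$\Gamma(\sqrt\alpha/a)\xi_{\sqrt\alpha}=\xi_a$. From (\ref{CS}) and
(\ref{symmetry}) we get $\int|Q(f,f)|\,\xi_a\,d\mu\leq\int f^2d\rho<+\infty$. We
may thus apply (\ref{symmetry}) to the positive and negative parts of $Q(f,f)$,
and Proposition \ref{representation} gives
\[
\int_{\bR^n}Q(f,f)\,\xi_a\,d\mu
=\int_{\bR^n}|\Gamma(\sqrt\alpha)f|^2\,\xi_{\sqrt\alpha}\,d\mu .
\]
Now integrate (\ref{key}) against $\xi_a\,d\mu$ and use (\ref{symmetry}) for the
other two terms.
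\end{proof}

\end{document}
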